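\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\S{\mathcal{S}}
\def\F{\mathcal{F}}
\def\1{\mathbf{1}}

\begin{document}

\title{On the Number of Passes Needed for\\ Sequential Testing in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many measurement passes are needed to recover the support of an $s$-sparse signal in dimension $n$ on a given budget. Sequential procedures are known to need about $D^{-1}\log s$ measurements per dimension, where $D=D(f_0\|f_1)$ is the divergence between the null and the alternative. For a diverging excess $\Delta$ we give an explicit integer $K^*(n,s,\Delta)$. With $K^*$ passes, $D^{-1}(\log s+(1+\epsilon)\Delta)$ measurements per dimension suffice. With one pass fewer and $D^{-1}(\log s+(1-\epsilon)\Delta)$ measurements, every procedure fails with probability tending to one, even if it knows $s$ and shares information across components. The number of passes may grow with $n$. In particular, $\log^* n+\log_2\log\log s+O(1)$ passes are necessary and sufficient to reach $D^{-1}\log s$ up to an additive term that grows arbitrarily slowly.
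\end{abstract}

\section{Introduction}
Large screening experiments are run in passes. A batch of measurements is planned, collected and examined before the next batch is chosen. Each additional pass saves measurements but takes time, so one would like to know exactly what a pass is worth.

We ask this question for support recovery. An unknown set $\S\subset\{1,\dots,n\}$ has size $s\ll n$, and the measurements $y_{i,1},y_{i,2},\dots$ of component $i$ are independent, with
\begin{equation}
y_{i,j}\sim\begin{cases} f_0 & i\notin\S\\ f_1 & i\in\S.\end{cases}
\end{equation}
The task is to find $\S$ exactly from at most $nm$ measurements. Write $D=D(f_0\|f_1)$.

Malloy and Nowak \cite{MN11} showed that coordinate-wise procedures need $m\ge D^{-1}\log s$ to first order. They also showed that sequential thresholding, a relative of distilled sensing \cite{HCN}, succeeds in about $\log n$ passes once $m$ exceeds $D^{-1}(\log s+\log\log n)$ by a constant factor greater than one. They later removed the $\log\log n$ term \cite{MN14}. Xing and Fellouris \cite{XF} gave first-order optimal multistage tests without sparsity assumptions. Lower bounds without the coordinate-wise restriction are known for Gaussian noise \cite{Castro} and for noisy counting \cite{GLX}. Second-order results for fully sequential multiple testing, as the error levels vanish, appear in \cite{LS}.

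Two lines of work on limited adaptivity are closest to ours. Agarwal, Agarwal, Assadi and Khanna \cite{AAAK} showed that finding the most biased coins in $K$ rounds costs a $K$-fold iterated logarithm of $n$ per coin; see \cite{PY} for a recent pooled version. These bounds hold up to constant factors. For a single test or boundary crossing, Lorden \cite{Lorden83} and Bartroff \cite{Bar06,Bar07} studied the overshoot caused by sampling in stages, and Bartroff showed that each further stage roughly takes its square root. Our procedure uses both ideas.

This paper contributes \emph{1)} a procedure that attains any diverging excess $\Delta\approx Dm-\log s$ in an explicit number $K^*$ of passes, \emph{2)} a matching lower bound for all procedures, and \emph{3)} the evaluation of $K^*$ in several regimes. The two bounds agree exactly in the number of passes, and up to a factor $1+o(1)$ in the excess, whether or not the number of passes is bounded. The lower bound rests on a reduction from $n$ components with known $s$ to a single random walk. The reduction keeps the number of passes and loses only an arbitrarily slowly growing additive term in $m$. Table~\ref{tab} gives an overview; the notation and conditions are stated in the sections that follow.

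\begin{table}[ht]
\caption{Passes and measurements per dimension for exact recovery}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
\hline\hline
Passes & Measurements per dimension & \\ \hline
about $\log n$ & $(1+o(1))D^{-1}(\log s+\log\log n)$ & sufficient \cite{MN11}\\
about $\log n$ & $(1+o(1))D^{-1}\log s$ & sharp to first order \cite{MN14}\\ \hline
$K^*(n,s,\Delta)$ & $D^{-1}(\log s+(1+o(1))\Delta)$ & sharp, Theorems \ref{thm:up} and \ref{thm:low}\\
$\log^*n+\log_2\log\log s+O(1)$ & $D^{-1}\log s+{}$any diverging term & sharp, Corollary \ref{cor:full}\\
\hline
\end{tabular}
\end{table}

The two terms in the last row have different causes. About $\log_2\log\log s$ passes bring a typical null component to the decision boundary without overshooting it. Another $\log^*n$ passes remove the null components that linger there. The lower bound shows that these costs add.

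\section{Problem Formulation}
The densities $f_0\ne f_1$ are fixed, known and mutually absolutely continuous. We assume that
\[
\psi(\lambda)=-\log\int f_0^{1-\lambda}f_1^{\lambda}
\]
is finite on an open interval containing $[0,1]$. This is stronger than the finite divergences used in \cite{MN11}. It holds on finite alphabets and for any two members of a regular exponential family.

Let $L_t$ be the sum of $\log(f_1/f_0)$ over $t$ measurements of one component, and let $\P_0,\P_1$ denote the null and alternative laws. Then $\E_0L_t=-Dt$. Put
\[
W_t=L_t+Dt,\qquad \sigma^2=\mathrm{Var}_0(L_1),\qquad v=\sigma^2/D,\qquad b=\log s.
\]
The iterated logarithms are $\ell_0=n$ and $\ell_{j+1}=\log\max(\ell_j,1)$, and $\log^*n=\min\{j:\ell_j\le1\}$. We write $u_\pm=\max(\pm u,0)$, and $Z$ is a standard normal variable. The positive constants $c,C$ may change between occurrences. They depend only on $f_0,f_1$ and on the fixed parameter $\theta$ of the proof at hand. Estimates are for large $n$ and are uniform over the stated ranges.

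\subsection{Procedures and budget}
\begin{definition}
\emph{$K$-pass procedure.} Before each pass $k=1,\dots,K$, the procedure chooses integers $t_{i,k}\ge0$ as a function of all earlier measurements, of all components, and of independent randomness. It then measures each component $i$ another $t_{i,k}$ times. After pass $K$ it outputs $\hat\S$. The total number of measurements is $T=\sum_{i,k}t_{i,k}$.
\end{definition}

Passes may be empty, and $K=1$ is the non-sequential case. Our procedure satisfies $T\le nm$ on every run, so it also meets the expected budget of \cite{MN11}. Our lower bounds concern the event $\{\hat\S=\S,\ T\le nm\}$ for arbitrary procedures. The main theorems assume that, as $n\to\infty$,
\begin{equation}\label{regime}
s\to\infty,\qquad \Delta\to\infty,\qquad \Delta=O(\log n),\qquad s\log n=o(n\Delta).
\end{equation}
The last condition follows from the second when $s\le n/\log n$. The third costs nothing, since one pass suffices when $m$ is a large multiple of $\log n$.

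\subsection{The number of passes}
For $a,y\ge0$ let
\[
H(a,y)=\inf_{0<\lambda<1}\frac{(1-\lambda)a+\lambda y}{\psi(\lambda)}.
\]
This is the Chernoff approximation to the size of a fixed-sample test with error probabilities $e^{-a}$ and $e^{-y}$. Define
\[
F_a(y)=\begin{cases}DH(a,y)-y & y>0\\ -y & y\le0,\end{cases}
\qquad
G_a(x)=\inf_{\zeta\in\mathbb R}\E\,F_a\big(\sqrt{vx}\,(\zeta+Z)\big).
\]

\begin{definition}\label{def:K}
\emph{Critical number of passes.} If $b\le\Delta^{3/2}$, let
\[
K^*=\min\{j\ge1:F_{\ell_j}(b)\le\Delta\}.
\]
If $b>\Delta^{3/2}$, start from $x_0=b$ and iterate
\[
x_{k+1}=\sqrt{v\,x_k\gamma_k},\qquad \gamma_k=\log(x_k/\Delta^2),
\]
up to the first index $r\ge0$ with $x_r\le\Delta^3$. Then let
\[
K^*=r+1+j^*,\qquad j^*=\min\{j\ge1:G_{\ell_j}(x_r)\le\Delta\}.
\]
\end{definition}

In the second case, for $k<r$ we have $\gamma_k\ge\frac13\log x_k$ and $x_k^{1/2}\le x_{k+1}\le x_k^{2/3}$. Therefore
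\begin{equation}\label{sumgamma}
\Delta^{3/2}\le x_r\le\Delta^3,\qquad \sum_{k<r}\frac1{\gamma_k}\le\frac{C}{\log\Delta}.
\end{equation}

\subsection{Preliminary estimates}
The function $\psi$ is smooth and concave on $[0,1]$ and vanishes at both ends, with $\psi'(0)=D$ and $\psi'(1)=-D(f_1\|f_0)$. Hence $H(a,y)\ge a/D(f_1\|f_0)+y/D$. For $\lambda\le\frac12$ we also get $F_a(y)\le C(a/\lambda+\lambda y)$. Optimizing over $\lambda$ gives
\begin{equation}\label{F1}
ca\le F_a(y)\le C(a+\sqrt{ay})\qquad(y>0).
\end{equation}
Since $\ell_j=0$ for large $j$, the minima in Definition~\ref{def:K} exist. On $\{a\ge0,\,y>0\}$ the function $F$ is nonnegative, concave and homogeneous of degree one, so it is nondecreasing in each argument. It follows that, for real $u,u'$ and $\kappa>0$,
\begin{gather}
F_a(u')\le F_a(u)+u-u'\qquad\text{if }u'\le u,\label{F2}\\
F_a(\kappa u)\le\max(1,\kappa)F_a(u),\qquad G_a(\kappa^2x)\le\max(1,\kappa)G_a(x).\label{F3}
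\end{gather}

\begin{lem}\label{lem:G}
\emph{Range of the parameters.} Let $\Lambda\to\infty$ and $\Lambda^{3/2}\le x\le\Lambda^3$. There is a constant $C_1$ for which the following hold.
\begin{enumerate}
\item[(a)] If $\E F_a(\sqrt{vx}(\zeta+Z))\le2\Lambda$, then $\zeta\ge-2\Lambda/\sqrt{vx}$ and $a<e^{C_1\sqrt\Lambda}$.
\item[(b)] Restricting the infimum in $G_a(x)$ to $\zeta\le\log\Lambda$ changes it by $o(1)$.
\item[(c)] $G_a(x)\le(1+o(1))F_a(2\sqrt{vx}\log\Lambda)+o(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
The bound on $\zeta$ follows from $F_a(u)\ge-u$. Then (\ref{F1}) gives $2\Lambda\ge ca\,\P(Z>-\zeta)\ge ca\,e^{-C\sqrt\Lambda}$, which proves (a). At $\zeta=\log\Lambda$, negative arguments of $F_a$ contribute $o(1)$ to the expectation. The contribution of positive arguments is nondecreasing in $\zeta$, which proves (b). For (c), take $\zeta=\log\Lambda$ and apply (\ref{F3}) to the positive arguments.
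\end{proof}

The next lemma is a form of the tilting argument of Shannon, Gallager and Berlekamp \cite{SGB}.

\begin{lem}\label{lem:fixed}
\emph{Fixed-sample tests.} For $a,y\ge0$ let $M_t(a,y)=\E_0\min(e^a,e^{y+L_t})$ and $H=H(a,y)$. If $t>H$, then $M_t(a,y)\le1$. If $t\le H-C\sqrt H$, then $M_t(a,y)\ge c$.
\end{lem}
\begin{proof}
Let $\P_\lambda$ be the law with density proportional to $f_0^{1-\lambda}f_1^\lambda$. With $X=y+L_t-a$ and $g(\lambda)=(1-\lambda)a+\lambda y-t\psi(\lambda)$,
\[
M_t(a,y)=e^{g(\lambda)}\,\E_\lambda e^{-\lambda X_+-(1-\lambda)X_-}.
\]
The first claim follows. For the second, let $\lambda$ minimize $g$ on $[0,1]$. Suppose $\lambda\le\frac12$; the other case is symmetric. Since $g'(\lambda)=\E_\lambda X$, either $\E_\lambda X=0$, or $\lambda=0$ and $\E_\lambda X\ge0$. By the Berry--Esseen theorem there is a constant $t_0$ such that $\P_\lambda(0\le X-\E_\lambda X\le C\sqrt t)\ge\frac14$ for $t\ge t_0$, uniformly in $\lambda\in[0,1]$. Concavity gives $\lambda\le C\psi(\lambda)$. Thus
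\[
M_t(a,y)\ge\tfrac14\exp\big((1-\lambda)a+\lambda y-(t+C\sqrt t)\psi(\lambda)\big),
\]
which is at least $\frac14$ when $t+C\sqrt t\le H$. For $t<t_0$, use $M_t(a,y)\ge M_t(0,0)\ge c$.
\end{proof}

We use two published results. The first is the quantile coupling inequality \cite{KMT,MZ}, valid for sums of i.i.d.\ variables with a moment generating function near zero. If $W_t$, with its null law, is realized as the quantile transform of $Z$, then $|W_t-\sigma\sqrt tZ|\le C(1+W_t^2/t)$ whenever $|W_t|\le ct$. This implies, for a constant $C_0$ and without restriction,
\begin{equation}\label{coupling}
|W_t-\sigma\sqrt t\,Z|\le C_0(1+Z^2).
\end{equation}
Indeed, put $u=1+Z^2$. Bernstein's inequality gives $|W_t|\le C(\sqrt{tu}+u)$ under this coupling. If $u/t$ is below a small constant, the quoted inequality applies and gives (\ref{coupling}). Otherwise both $|W_t|$ and $\sqrt t|Z|$ are at most $Cu$.

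The second is Lorden's inequality \cite{Lorden70}. Under $\P_0$, the expected overshoot of $L_t$ at its first passage below any nonpositive level is at most $\E_0L_1^2/D$.

\section{Multi-Pass Thresholding}
The procedure treats each component separately. It tracks a \emph{level}, which starts slightly above $b$ and moves by the log-likelihood ratio of each new block of measurements. A component whose level is nonpositive at the end of a pass is discarded. When $b>\Delta^{3/2}$ there are three phases:
\begin{enumerate}
\item $r$ \emph{approach passes}, which stop short of zero and reduce a typical null level from $x_k$ to about $x_{k+1}$;
\item one \emph{aiming pass}, whose length is set by a near-minimizer $\zeta$ in the definition of $G$;
\item $j^*$ \emph{final passes}, which remove the remaining null components.
\end{enumerate}
When $b\le\Delta^{3/2}$ only the final passes are used. The first two phases follow Bartroff's samplers \cite{Bar06,Bar07}. The iterated-logarithm schedule of the third follows \cite{AAAK}.

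\subsection{Example}
Let $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\mu,1)$. Then $D=\mu^2/2$, $v=2$, and $F_a(y)=a+2\sqrt{ay}$ for $y>0$. Take $s=\sqrt n$. With two passes, the first overshoots zero by about $\sqrt{2b\log b}$. So few null components survive that each can be measured $O(\log n)$ more times. With three passes, the first stops about $\sqrt{b\log b}$ short of zero. The second pass is then much shorter and fluctuates less, so it needs an overshoot only of order $b^{1/4}(\log b)^{3/4}$. Corollary~\ref{cor:fixed} shows that both values of the excess are optimal.

\subsection{Details of the passes}
Consider a test of one component with sample size $N$, false positive probability $\alpha$ and false negative probability $\beta$. We call it a \emph{test from level $y$} if
\[
\alpha\le\frac1{n\Delta},\qquad\beta\le2e^{-y},
\]
and we call $D\E_0N-y$ its \emph{excess}. For $y\le0$, discarding the component at once is such a test, with excess $-y$.

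These tests compose. Take $t$ measurements and continue with a test from level $y'=y+L_t$. The result is a test from level $y$, because $\E_1e^{-L_t}=1$. Its excess is the $\P_0$-expectation of the excess of the continuation, because $\E_0y'=y-Dt$. We build the procedure backwards using this rule.

\begin{lem}\label{lem:final}
\emph{Final passes.} For all $j\ge1$ and $y>0$ there is a $j$-pass test from level $y$ with excess at most $F_{\ell_j}(y)+C(\Delta+y)^{0.6}$.
\end{lem}
\begin{proof}
Put $a=\ell_j$ and $w=\log(\Delta+y)$. Take $t=\lfloor H(a+w,y)\rfloor+1$ measurements and keep the component if $y+L_t>a+w$. By Lemma~\ref{lem:fixed},
\[
e^{a+w}\P_0(\text{keep})+e^y\P_1(\text{discard})=M_t(a+w,y)\le1.
\]
If $j=1$, declare a kept component to be in $\S$. This is a test from level $y$.

If $j\ge2$, start a fresh walk $L$ for a kept component and inspect it at the times
\[
\tau_k=\big\lceil (y/2+2\ell_{j-k}+k)/\psi(1/2)\big\rceil,\qquad k=1,\dots,j-1.
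\]
Discard the component as soon as $y+L_{\tau_k}\le0$, and declare it to be in $\S$ if this never happens. Under $\P_1$, the maximal inequality for the martingale $e^{-L_t}$ bounds the probability of such a discard by $e^{-y}$. Under $\P_0$, Chernoff's bound gives $\P_0(y+L_{\tau_k}>0)\le e^{-2\ell_{j-k}-k}$. Hence $\alpha\le n^{-2}$ and $\beta\le2e^{-y}$. Since $\ell_{i-1}\le e^{\ell_i}$, the fresh walk has null expected length at most
\[
\tau_1+\sum_{k=1}^{j-2}\tau_{k+1}e^{-2\ell_{j-k}-k}\le C(y+e^a).
\]
It is started with null probability at most $e^{-a-w}$, so it adds at most $C$ to $\E_0N$.

In both cases the excess is at most $F_{a+w}(y)+C$. Concavity gives $F_{a+w}(y)\le F_a(y)+F_w(y)$, and (\ref{F1}) bounds the last term.
\end{proof}

\begin{lem}\label{lem:aim}
\emph{Aiming pass.} Suppose $b>\Delta^{3/2}$. For every $y>0$ there is a $(j^*+1)$-pass test from level $y$ with excess at most $(1+o(1))\sqrt\rho\,\Delta$, where $\rho=\max(1,y/x_r)$.
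\end{lem}
\begin{proof}
Put $a=\ell_{j^*}$, $x=\rho x_r$, $\Lambda=\sqrt\rho\,\Delta$ and $\delta=\Lambda^{0.6}$. Then $y\le x$ and $\Lambda^{3/2}\le x\le\Lambda^3$, and $G_a(x)\le\Lambda$ by (\ref{F3}). By Lemma~\ref{lem:G}, $a<e^{C_1\sqrt\Lambda}$, and there is $\zeta\in[-2\Lambda/\sqrt{vx},\log\Lambda]$ with
\[
\E F_a\big(\sqrt{vx}(\zeta+Z)\big)\le\Lambda+1.
\]
Let $t$ be the least nonnegative integer with $y+\delta-Dt\le\zeta\sigma\sqrt t$. The two sides then differ by at most $D+\sigma|\zeta|\le\delta$. Also $Dt\le(1+o(1))x$, since $\Lambda=o(x)$. Take $t$ measurements and put $y'=y+L_t$. Discard the component if $y'\le0$, and otherwise continue by Lemma~\ref{lem:final}. The excess is at most
\[
\E_0F_a(y')+C\,\E_0(\Delta+|y'|)^{0.6}.
\]
The second term is $o(\Lambda)$ because $\E_0|y'|\le C\Lambda^{3/2}\log\Lambda$.

For the first term use (\ref{coupling}), and put $u=\sigma\sqrt t(\zeta+Z)$. On the event $C_0(1+Z^2)\le\delta$ we have $u-3\delta\le y'\le u$, so $F_a(y')\le F_a(u)+3\delta$ by (\ref{F2}). Moreover $\E F_a(u)\le(1+o(1))\Lambda$ by (\ref{F3}). The complementary event has probability at most $e^{-c\delta}$. It contributes $o(1)$, since $F_a(y')\le C(e^{C_1\sqrt\Lambda}+\Lambda^2(1+Z^2))$.
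\end{proof}

\begin{lem}\label{lem:approach}
\emph{Approach passes.} Let $\omega=\log\min(b,\Delta)$ and fix $\theta>1$. Under (\ref{regime}) there is a $K^*$-pass test from level $b+\omega$ with excess at most $(\theta^2+o(1))\Delta$.
\end{lem}
\begin{proof}
If $b\le\Delta^{3/2}$, Lemma~\ref{lem:final} and (\ref{F3}) give excess at most $(1+\omega/b)\Delta+C\Delta^{0.9}$. So assume $b>\Delta^{3/2}$.

Suppose that after $k<r$ passes the level is $y>0$. Put
\[
\rho=\max(1,y/x_k),\qquad d=\theta\sqrt\rho\,x_{k+1},\qquad t=\lfloor(y-d)_+/D\rfloor,
\]
and take $t$ measurements. The new level satisfies $y'\le d+D+W_t$, and $\sigma^2t\le v\rho x_k=\rho x_{k+1}^2/\gamma_k$. Hence
\begin{equation}\label{contract}
\E_0\max(1,y'/x_{k+1})\le\theta\sqrt\rho+\frac{D+\E_0|W_t|}{x_{k+1}}\le\theta^2\sqrt\rho.
\end{equation}
If $t=0$, then $y'_-=0$. Otherwise $y'\ge d+W_t$. Let $h=d/(v\rho x_k)$, so that $h=o(1)$ and $hd=\theta^2\gamma_k$. We have $u_-\le e^{-hu}/h$ and $\log\E_0e^{-hW_1}=(1+o(1))\sigma^2h^2/2$. Therefore
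\begin{equation}\label{over}
\E_0y'_-\le h^{-1}e^{-(\theta^2-o(1))\gamma_k/2}\le C\sqrt{\rho x_k}\,e^{-\theta\gamma_k/2}\le C\sqrt\rho\,\Delta/\gamma_k,
\end{equation}
where the last step uses $\sqrt{x_k}=\Delta e^{\gamma_k/2}$.

Let $\rho_k$ be the value of $\rho$ after $k$ passes, with $\rho_k=0$ for a discarded component. Initially $\rho_0=1+\omega/b\le\theta^4$. By (\ref{contract}) and Jensen's inequality, $\E_0\rho_k\le\theta^4$ for all $k\le r$. By (\ref{over}) and (\ref{sumgamma}), discards during these $r$ passes contribute $o(\Delta)$ to the excess. Continuing by Lemma~\ref{lem:aim} contributes at most $(1+o(1))\Delta\,\E_0\sqrt{\rho_r}\le(\theta^2+o(1))\Delta$.
\end{proof}

\subsection{Ability of multi-pass thresholding}
\begin{thm}\label{thm:up}
\emph{Ability of multi-pass thresholding.} Assume (\ref{regime}) and fix $\epsilon>0$. If
\[
K\ge K^*\qquad\text{and}\qquad m\ge\frac{\log s+(1+\epsilon)\Delta}{D},
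\]
then there is a $K$-pass procedure with $T\le nm$ on every run for which $\P(\hat\S\ne\S)\to0$, uniformly over $|\S|\le s$.
\end{thm}
\begin{proof}
Take the test of Lemma~\ref{lem:approach} with $\theta^2=1+\epsilon/2$. Let $\bar N=\lceil2\log n/\psi(1/2)\rceil$. If a pass would take the sample size beyond $\bar N$, shorten it to end at $\bar N$ and decide by the sign of $L_{\bar N}$. This adds no passes or measurements, and it adds at most $n^{-2}$ to each error probability.

Run the test on all components. The probability of any wrong decision is at most $1/\Delta+2e^{-\omega}+1/n$, which tends to zero. By Chebyshev's inequality, the null components use at most $n(\E_0N+1)$ measurements except with probability $\bar N^2/n$. The others use at most $s\bar N=o(n\Delta)$. Since $D\E_0N\le b+(1+\epsilon/2+o(1))\Delta$, we have $T\le nm$ with probability tending to one. Aborting before any pass that would exceed the budget completes the proof.
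\end{proof}

Only an upper bound on the sparsity is used. In particular, bounded supports are covered by letting $s$ grow slowly.

\section{Lower Bound on $K$-Pass Procedures}
A procedure that knows $s$ can count the signals it has found and redirect its effort. Its decisions are then dependent across components, and the product formula for the error probability in \cite{MN11} does not apply. We first show that every procedure is nevertheless bounded by the one-dimensional recursion
\[
V_0(x)=x_-+\tfrac12\min(e^x,n),\qquad V_{j+1}(x)=\inf_{t\in\{0,1,\dots\}}\E_0V_j(x+L_t).
\]
We then estimate $V_K$, one phase at a time. Taking $t=0$ and using Jensen's inequality, we have $V_j(x)\ge V_{j+1}(x)\ge x_-$.

\subsection{Reduction to one component}
\begin{lem}\label{lem:red}
\emph{Reduction.} Let $1\le s\le n/2$, $m\le\log^2n$, $2\le\nu\le n$ and $x=\log(s\nu)$, and let $K=K(n)\ge1$ be arbitrary. Suppose that
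\[
\Gamma=\frac{(1-s/n)(x+V_K(x))-Dm}{\nu}\longrightarrow\infty.
\]
If $\S$ is uniform among sets of size $s$, then $\P(\hat\S=\S,\ T\le nm)\to0$ uniformly over $K$-pass procedures.
\end{lem}
\begin{proof}
Run the procedure under the law $\Q$ in which each component belongs to $\S$ independently with probability $s/n$. Unsubscripted expectations in this proof refer to $\Q$. The law in the statement is $\Q$ conditioned on $|\S|=s$. The value $s$ is a mode of $|\S|$, so $\pi=\Q(|\S|=s)\ge1/(n+1)$.

Let $\F_k$ be generated by the randomness of the procedure and its first $k$ passes. The likelihood factorizes over components. Thus, given $\F_k$, the events $\{i\in\S\}$ are independent, with probabilities $q_{i,k}\in(0,1)$. Put
\[
u_i=\min(q_{i,K},1-q_{i,K}),\qquad U=\sum_iu_i,\qquad \bar u_i=\E[u_i\mid\F_{K-1}],\qquad\bar U=\sum_i\bar u_i.
\]
We show that success forces $\bar U$ to be small, and that the budget forces it to be large.

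\emph{Step 1: success forces $U$ to be small.} Let $\hat\S^{(i)}$ be $\hat\S$ with the membership of $i$ reversed. The posterior probability of $\hat\S^{(i)}$ is at least $u_i$ times that of $\hat\S$. When $|\hat\S|=s$, these sets are distinct and have size $s\pm1$. Summing over $i$ gives
\begin{equation}\label{step1}
\E\big[U\,\1\{\hat\S=\S,\ |\S|=s\}\big]\le\Q(|\S|=s\pm1)\le2\pi.
\end{equation}

\emph{Step 2: from $U$ to $\bar U$.} Consider the events
\[
J=\{|\S|=s,\ U\le\sqrt\Gamma\},\qquad J_i=\{|\S\setminus\{i\}|\in\{s-1,s\},\ U-u_i\le\sqrt\Gamma\},
\]
and $J'=\{s-1\le|\S|\le s+1,\ U\le\sqrt\Gamma+1\}$. Then $J\subset J_i\subset J'$. Given $\F_{K-1}$, the last allocation is fixed and the pairs $(\1\{i\in\S\},u_i)$ are independent. So $u_i$ and $J_i$ are conditionally independent, and
\[
\E[\bar u_i\1_J]\le\E[\bar u_i\1_{J_i}]=\E[u_i\1_{J_i}]\le\E[u_i\1_{J'}].
\]
Summing gives $\E[\bar U\1_J]\le3\pi(\sqrt\Gamma+1)$. With (\ref{step1}) and Markov's inequality,
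\begin{equation}\label{step2}
\P(\hat\S=\S,\ \bar U\ge\Gamma-1)\le\frac2{\sqrt\Gamma}+\frac{3(\sqrt\Gamma+1)}{\Gamma-1}\longrightarrow0.
\end{equation}

\emph{Step 3: the Bayes risk of one component.} Define
\[
R_0(q)=(n-s)\nu\min(q,1-q),\qquad R_{j+1}(q)=\inf_t\big\{Dt+\E R_j(q')\big\},
\]
where $q'$ is the posterior after $t$ measurements of a component with prior $q$. Put $z=\log\frac{(n-s)\nu q}{1-q}$. We claim that
\begin{equation}\label{RV}
R_j(q)\ge(1-q)\big(z+V_j(z)-e^{z-n/2}\big).
\end{equation}
For $j=0$ this follows from $R_0(q)\ge(1-q)\min(e^z,n)$ and $z_+\le\frac12\min(e^z,n)+e^{z-n/2}$. For the inductive step, the posterior $q'$ corresponds to $z'=z+L_t$, and $\E[(1-q')\phi(z')]=(1-q)\E_0\phi(z+L_t)$ for integrable $\phi$. Now use $\E_0L_t=-Dt$ and $\E_0e^{L_t}=1$. At $q=s/n$ we have $z=x$, so (\ref{RV}) gives
\begin{equation}\label{RK}
R_K(s/n)\ge Dm+\nu\Gamma-1.
\end{equation}
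Also $\E\min(q',1-q')\le e^{-t\psi(1/2)}$. Hence $0\le R_j\le R_1\le B$ for all $j\ge1$, where $B=C\log n$.

\emph{Step 4: the budget forces $\bar U$ to be large.} Let $T_k$ count the measurements in the first $k$ passes, and put
\[
\Phi_k=DT_k+\sum_iR_{K-k}(q_{i,k}),\qquad0\le k\le K-1.
\]
By the definition of $R_j$, the increments of $\Phi_k$ have nonnegative conditional mean. Given $\F_{k-1}$, the terms of the sum are independent and lie in $[0,B]$, and at most $T_k-T_{k-1}$ of them are random. By Hoeffding's lemma, $\exp(-h(\Phi_k-\Phi_0)-h^2B^2T_k/8)$ is a supermartingale for each $h>0$. The choice $h=4/(B\log n)^2$ gives
\[
\Q(\Phi_{K-1}\le\Phi_0-n,\ T\le nm)\le e^{-cn/\log^4n}=o(\pi).
\]
For the last pass, the definition of $R_1$ gives $DT+n\nu\bar U\ge\Phi_{K-1}$. Since $\Phi_0=nR_K(s/n)$, it follows from (\ref{RK}) that $T\le nm$ implies $\bar U\ge\Gamma-1$, outside an event of $\Q$-probability $o(\pi)$. That event still has vanishing probability given $|\S|=s$. Now apply (\ref{step2}).
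\end{proof}

\subsection{Limitation of the final passes}
The first lemma extends a lower bound on $V_j$ from an interval to all higher levels.

\begin{lem}\label{lem:pass}
\emph{Higher levels.} For $j\ge0$ and $y\ge y_0\ge\eta>0$,
\[
V_j(y)\ge(1-C/\eta)\inf_{[y_0-\eta,\,y_0]}V_j.
\]
\end{lem}
\begin{proof}
Call the infimum $m_j$; it is nonincreasing in $j$. Let $\tau$ be the first time that $y+L_\tau<y_0$, and let $p(y)=\P_0(y+L_\tau\ge y_0-\eta)$. Lorden's and Markov's inequalities give $p(y)\ge1-C/\eta$. We show by induction that $V_j(y)\ge m_jp(y)$ for all $y\ge y_0$. This holds for $j=0$ because $V_0$ is nondecreasing on $[0,\infty)$. For any $t$, the Markov property gives
\[
\E_0V_j(y+L_t)\ge\E_0[m_jp(y+L_t);\tau>t]+\E_0[V_{j+1}(y+L_\tau);\tau\le t]\ge m_{j+1}p(y).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:tower}
\emph{One logarithm per pass.} There is a constant $c_0$ such that, if $\ell_{j+1}\ge c_0$, then for all $x$
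\[
V_j(x)\ge x_-+\tfrac14\min(e^x,\ell_j/\ell_{j+1}).
\]
\end{lem}
\begin{proof}
Let $i<j$, $A=\ell_i/\ell_{i+1}$ and $B=\ell_{i+1}/\ell_{i+2}$. Suppose that $V_i(x)\ge x_-+\kappa\min(e^x,A)$ for all $x$, where $\kappa\le\frac12$. This holds for $i=0$ with $\kappa=\frac12$. By Jensen's inequality,
\[
\E_0V_i(x+L_t)\ge(Dt-x)_++\kappa\,\E_0\min(e^{x+L_t},A).
\]
Let $x\le B$. If $Dt\ge2B$, the first term is at least $x_-+B$. If $Dt<2B$, it is at least $x_-$, and a change of measure gives
\[
\E_0\min(e^{x+L_t},A)\ge\min(e^x,B)\,\P_1\big(L_t\le\log(A/B)\big)\ge\min(e^x,B)\,(1-C/\ell_{i+2}).
\]
The last step is Markov's inequality, with $\E_1|L_t|\le CB$ and $\log(A/B)\ge\ell_{i+1}/2$. For $x>B$, apply Lemma~\ref{lem:pass} to $[B/2,B]$ and note that $B\ge\ell_{i+2}$. Thus the hypothesis passes from $i$ to $i+1$, with $\kappa$ multiplied by $1-C/\ell_{i+2}$. Since $\ell_i\ge2\ell_{i+1}$, we have $\sum_{i<j}C/\ell_{i+2}\le2C/c_0$, which is at most $\frac12$ for large $c_0$.
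\end{proof}

\begin{lem}\label{lem:Flow}
\emph{Cost of the final passes.} There is a constant $C_2$ such that, if $j\ge0$, $0\le a\le\ell_j$, $0<y\le\Delta^{1.9}$ and $C_2F_a(y)<\min(e^y,n)$, then
\[
V_j(y)\ge(1-o(1))F_a(y)-o(\Delta).
\]
\end{lem}
\begin{proof}
For $j=0$ this is immediate when $C_2\ge2$. If $a\le\Delta^{0.05}$, then $F_a(y)=o(\Delta)$ by (\ref{F1}). So assume $j\ge1$ and $a>\Delta^{0.05}$. Put $w=\log(C_2F_a(y))$. For large $C_2$ we have $\log a\le w<y$, and $w=o(a)$. Since $\log(\ell_{j-1}/\ell_j)\ge a-\log a\ge a-w$, Lemma~\ref{lem:tower} gives
\[
\E_0V_{j-1}(y+L_t)\ge(Dt-y)_++\tfrac14e^wM_t(a-2w,y-w).
\]
Let $H=H(a-2w,y-w)$. If $t\le H-C\sqrt H$, then by Lemma~\ref{lem:fixed} the second term is at least $F_a(y)$, provided $C_2$ is large. Otherwise the first term is at least
\[
F_{a-2w}(y-w)-w-C\sqrt{a+y}.
\]
Concavity gives $F_{a-2w}(y-w)\ge(1-2w/a)F_a(y-w)$, and also
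\[
F_a(y)-F_a(y-w)\le F_a(w)-F_a(0+)=a\big(F_1(w/a)-F_1(0+)\big)=o(a).
\]
The claim follows because $a\le CF_a(y)$ and $\sqrt y=o(\Delta)$.
\end{proof}

\subsection{Limitation of the earlier passes}
In this subsection (\ref{regime}) holds, $b>\Delta^{3/2}$, and $\theta\in(\frac12,1)$ is fixed.

\begin{lem}\label{lem:Glow}
\emph{Cost of the aiming pass.} For all $x\ge\theta x_r$ we have $V_{j^*}(x)\ge(\sqrt\theta-o(1))\Delta$.
\end{lem}
\begin{proof}
Let $j=j^*-1$, $a=\min(\ell_j,e^{C_1\sqrt\Delta})$ and $\delta=\Delta^{0.6}$. We first note that $G_a(x_r)>\Delta$. If $a=e^{C_1\sqrt\Delta}$, this is Lemma~\ref{lem:G}(a). Otherwise $j\ge1$, because $\ell_0\ge e^b>e^{C_1\sqrt\Delta}$, and it follows from the minimality of $j^*$.

For $\delta<y\le\Delta^{1.9}$ we have $F_a(y)\le e^{C\sqrt\Delta}$, so Lemma~\ref{lem:Flow} applies. Using $V_j(y)\ge y_-$ for $y\le\delta$, we obtain
\begin{equation}\label{VF}
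V_j(y)\ge(1-o(1))F_a(y-\delta)-o(\Delta)\qquad\text{for all }y\le\Delta^{1.9}.
\end{equation}
Let $y_1=2\sqrt{vx_r}\log\Delta$. Lemma~\ref{lem:G}(c) gives $F_a(y_1)\ge(1-o(1))\Delta$. Applying Lemmas~\ref{lem:Flow} and~\ref{lem:pass} to $[y_1,2y_1]$, we get
\begin{equation}\label{Vhigh}
V_j(y)\ge(1-o(1))\Delta\qquad\text{for all }y\ge y_1.
\end{equation}

By Lemma~\ref{lem:pass} it suffices to treat $x\in[\theta x_r,x_r]$. Take any $t$ and put $\mu=x-Dt$. If $\mu\le-\Delta$, Jensen's inequality gives $\E_0V_j(x+L_t)\ge\Delta$. If $\mu\ge2y_1$, Chebyshev's inequality and (\ref{Vhigh}) give $\E_0V_j(x+L_t)\ge(1-o(1))\Delta$.

In the remaining case $Dt=x+o(x_r)$. Use the coupling (\ref{coupling}). On the event $C_0(1+Z^2)\le\delta$, the level $x+L_t$ is within $\delta$ of $\mu+\sigma\sqrt tZ$ and is at most $C\Delta^{1.8}$. On that event, (\ref{VF}) and (\ref{F2}) give
\[
V_j(x+L_t)\ge(1-o(1))F_a(\mu-2\delta+\sigma\sqrt tZ)-o(\Delta).
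\]
The complementary event has probability at most $e^{-c\delta}$. It contributes $o(1)$ to the expectation of the right side, since $a\le e^{C_1\sqrt\Delta}$. As $\sigma^2t=vDt$, we conclude from (\ref{F3}) that
\[
\E_0V_j(x+L_t)\ge(1-o(1))G_a(Dt)-o(\Delta)\ge(\sqrt\theta-o(1))\Delta.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:shrink}
\emph{Cost of an approach pass.} Let $k<r$ and $0\le B\le\Delta$. If $V_i\ge B$ on $[\theta x_{k+1},\infty)$, then $V_{i+1}\ge(1-C/\gamma_k)B$ on $[\theta x_k,\infty)$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:pass} it suffices to treat $x\in[\theta x_k,x_k]$. Take any $t$ and put $\mu=x-Dt$. If $\mu\ge\theta^{3/4}x_{k+1}$, Chebyshev's inequality gives
\[
\P_0(x+L_t<\theta x_{k+1})\le Cx_k/x_{k+1}^2\le C/\gamma_k,
\]
so $\E_0V_i(x+L_t)\ge(1-C/\gamma_k)B$.

Otherwise $Dt\ge(\theta-o(1))x_k$. Let $z=\theta^{1/8}\sqrt{\gamma_k}$. When $-z-1\le Z\le-z$, the coupling (\ref{coupling}) gives
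\[
x+L_t\le\big(\theta^{3/4}-\theta^{5/8}+o(1)\big)x_{k+1}\le-\sqrt{x_k}.
\]
This event has probability $e^{-(\theta^{1/4}+o(1))\gamma_k/2}\ge e^{-\gamma_k/2}=\Delta/\sqrt{x_k}$. Hence $\E_0V_i(x+L_t)\ge\E_0(x+L_t)_-\ge\Delta$.
\end{proof}

\subsection{Limitation of any $K$-pass procedure}
\begin{thm}\label{thm:low}
\emph{Limitation of $K$-pass procedures.} Assume (\ref{regime}), fix $\epsilon>0$, and let $\S$ be uniform among sets of size $s$. If
\[
1\le K<K^*\qquad\text{and}\qquad m\le\frac{\log s+(1-\epsilon)\Delta}{D},
\]
then $\P(\hat\S=\S,\ T\le nm)\to0$ uniformly over $K$-pass procedures.
\end{thm}
\begin{proof}
We may assume $K=K^*-1$. Let $\nu=2+\Delta/b$ and $x=b+\log\nu$, and note that $\nu=o(\Delta)$. We claim that $V_K(x)\ge(1-o(1))\Delta$.

Suppose $b\le\Delta^{3/2}$. Then $F_{\ell_K}(x)\ge F_{\ell_K}(b)>\Delta$. By continuity there is $a\le\ell_K$ with $F_a(x)=\Delta$. We have $x\le\Delta^{1.9}$, $\Delta=o(n)$ and $e^x/\Delta\ge s/b\to\infty$. So Lemma~\ref{lem:Flow} proves the claim.

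Suppose $b>\Delta^{3/2}$. Then $K=r+j^*$. Start from Lemma~\ref{lem:Glow} and apply Lemma~\ref{lem:shrink} for $k=r-1,\dots,0$. By (\ref{sumgamma}), the product of the factors $1-C/\gamma_k$ tends to one, however large $r$ is. Thus $V_K(x)\ge(\sqrt\theta-o(1))\Delta$ for every fixed $\theta\in(\frac12,1)$, which proves the claim.

By (\ref{regime}), $s=o(n)$ and $sb/n=o(\Delta)$. In Lemma~\ref{lem:red} we therefore have $\Gamma\ge(\epsilon-o(1))\Delta/\nu\to\infty$.
\end{proof}

\section{Comparison with Sequential and Non-Sequential Methods}
We now evaluate $K^*$. We say that recovery is \emph{possible} when the conclusion of Theorem~\ref{thm:up} holds, and \emph{impossible} when that of Theorem~\ref{thm:low} holds. Throughout, $s\to\infty$ and $\epsilon\in(0,1)$ is fixed.

\begin{cor}\label{cor:full}
\emph{Passes needed to match fully sequential procedures.} Let $s\le n/\log n$ and
\[
K^\circ=\log^*n+\log_2\log\log s.
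\]
\begin{enumerate}
\item[(a)] If $K\ge K^\circ-O(1)$, recovery is possible whenever $Dm-\log s\to\infty$.
\item[(b)] If $K^\circ-K\to\infty$, recovery is impossible for some $m$ with $Dm-\log s\to\infty$.
\item[(c)] If $Dm-\log s\to-\infty$, recovery is impossible for every $K$.
\end{enumerate}
More precisely, if $\Delta\to\infty$ and $\Delta^{3/2}<\log s$, then
\begin{equation}\label{count}
K^*=K^\circ-\log^*\Delta-\log_2\log\Delta+O(1).
\end{equation}
\end{cor}
\begin{proof}
Put $u_k=\log x_k$. For $k<r$ we have $u_k/2\le u_{k+1}\le(u_k/2)(1+u_k^{-1/2})$, and $\sum_{k<r}u_k^{-1/2}=O(1)$. With (\ref{sumgamma}) this gives $r=\log_2\log b-\log_2\log\Delta+O(1)$. By Lemma~\ref{lem:G} and (\ref{F1}), the inequality $G_a(x_r)\le\Delta$ holds for $a\le\Delta^{1/4}$ and fails for $a\ge e^{C_1\sqrt\Delta}$. Hence $j^*=\log^*n-\log^*\Delta+O(1)$, which proves (\ref{count}).

For (a), apply Theorem~\ref{thm:up} with $\Delta=\min((Dm-b)/2,\sqrt b)$. For (b), let $\Delta$ diverge so slowly that (\ref{count}) exceeds $K$, and apply Theorem~\ref{thm:low}. Part (c) follows from Lemma~\ref{lem:red} with $\nu=2$ and $V_K\ge0$.
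\end{proof}

\begin{cor}\label{cor:first}
\emph{First-order threshold.} Let $s=o(n)$ and let $K=K(n)\ge1$ be arbitrary. Recovery is possible if $m\ge(1+\epsilon)H(\ell_K,\log s)$ and impossible if $m\le(1-\epsilon)H(\ell_K,\log s)$.
\end{cor}
\begin{proof}
Write $DH(\ell_K,b)=b+\Delta_0$. Since $s\to\infty$ and $s=o(n)$, we have $s\log n=o(nb)$. For the first claim, apply Theorem~\ref{thm:up} with $\Delta=\Delta_0+\epsilon b/2$. For the second, if $\Delta_0\ge\epsilon b/2$, apply Theorem~\ref{thm:low} with $\Delta=(1-\epsilon/2)\Delta_0$ and with $\epsilon/2$ in place of $\epsilon$. In both applications $b\le\Delta^{3/2}$. If $\Delta_0<\epsilon b/2$, then $Dm\le(1-\epsilon/2)b$, and Lemma~\ref{lem:red} applies with $\nu=2$.
\end{proof}

For $K=1$ this is the classical Chernoff trade-off behind the non-sequential bound of \cite{MN11}. For $K=3$, (\ref{F1}) gives $DH(\ell_3,b)=\log s+o(\log s+\log\log n)$. Three passes therefore already succeed under the condition that \cite{MN11} obtains with about $\log n$ passes. Corollary~\ref{cor:first} also gives the threshold for vanishing error under an expected budget, since such a procedure must have $T>(1-\epsilon)nH(\ell_K,b)$ with probability tending to one.

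When $s$ is a power of $n$, all $K\ge2$ share the same first-order threshold, and only the excess separates them. Constants of the following product form arise in Bartroff's boundary-crossing problem \cite{Bar06,Bar07}.

\begin{cor}\label{cor:fixed}
\emph{Polynomial sparsity.} Let $n^{\eta}\le s\le n/\log n$ for a fixed $\eta>0$. Fix $K\ge2$, and put $p=2^{1-K}$ and
\[
\Delta_K=(1-p)^{1/2}\Big[\prod_{k=1}^{K-2}(2^{-k}-p)^{2^{k-K}}\Big](\log s)^{p}\,(2v\log\log s)^{1-p}.
\]
Recovery is possible if $Dm\ge\log s+(1+\epsilon)\Delta_K$ and impossible if $Dm\le\log s+(1-\epsilon)\Delta_K$.
\end{cor}
\begin{proof}
We first show that, if $a/\sqrt x\to\infty$, then $G_a(x)\sim\sqrt{vx}\,z$ with $z=\sqrt{2\log(a/\sqrt x)}$. By (\ref{F1}), the choice $\zeta=-z$ costs at most $\sqrt{vx}\,z+C\sqrt x$. Conversely, fix $\theta\in(0,1)$. Any $\zeta\le-\theta z$ costs at least $\theta\sqrt{vx}\,z$. Any larger $\zeta$ costs at least $ca\,\P(Z>\theta z)$, which is of larger order than $\sqrt x\,z$.

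Now let $\Delta=\kappa\Delta_K$ with $\kappa>0$ fixed. In Definition~\ref{def:K} we get $x_k=b^{2^{-k}+o(1)}$, so $r=K-2$, and $x_k^2\sim2v(2^{-k}-p)x_{k-1}\log b$ for $1\le k\le r$. Since $\ell_1$ is of order $b$,
\[
G_{\ell_1}(x_r)^2\sim2v(1-p)x_r\log b\sim\Delta_K^2.
\]
Thus $K^*=K$ if $\kappa>1$, and $K^*>K$ if $\kappa<1$. Apply the two theorems with $\kappa$ close to one.
\end{proof}

\section{Conclusion}
We found the number of passes needed for exact support recovery at every diverging excess over $D^{-1}\log s$ measurements per dimension, in the range (\ref{regime}). A coordinate-wise procedure attains this number. Neither exact knowledge of $s$ nor sharing information across components improves on it at this precision. The full benefit of sequential measurement is reached at $\log^*n+\log_2\log\log s+O(1)$ passes. Our results do not determine the exact trade-off when the excess stays bounded, and they require both distributions to be known.

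\end{document}
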